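# A Sharp Threshold for Estimation Over Multi-Agent Networks With Data Missing at Unknown Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey and clinical records often reach the analyst with their gaps filled in and with no indication of which entries are genuine. We study linear regression from such records over a network. Each of the $M$ regressor entries is replaced, with known probability, by independent zero-mean noise. The replaced positions and all distributions are unknown. We prove that, for sub-Gaussian data, the required sample size has a phase transition where the condition number of the average regressor covariance equals $3+2\sqrt2$. Below this value, a semidefinite program reaches accuracy $\epsilon$ with $O(M^2/\epsilon^4)$ samples per agent. This order is optimal for networks of fixed size, and it is the square of the order needed when the positions are known. At and above this value, the model remains identifiable, but every estimator needs $e^{\Omega(M)}$ samples to reach even constant accuracy. One consequence is that cooperation between two agents can reduce the sample size from exponential to quadratic.

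## I. Introduction

Respondents skip questions or give arbitrary answers, and data providers fill empty fields before releasing a file. The analyst then receives a table that looks complete although many entries carry no information. Such tables are often held by separate clinics or companies, which can exchange summaries but not records.

When the missing positions are known, the second-order moments of the data can be corrected [2]. For a fixed missing rate and any fixed condition number, the mean-square deviation (MSD) from $n$ samples is then of order $M/n$. Matching upper and lower bounds appear in [3].

Gholami, Jansson, Ström and Sayed [1] posed the network problem with unknown positions. They remove the bias of a diffusion strategy by estimating the variance of the replacement noise. Their method assumes a diagonal covariance matrix and small measurement noise, and its analysis relies on steady-state approximations. Essentially the same observation model is known in statistics as independent cellwise contamination [4], for which many robust procedures have been proposed [5].

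Related models behave differently. If an adversary chooses the corrupted entries, consistent estimation is impossible, and knowing the positions gives no general advantage [6]. If only the responses are corrupted, independently of the data, consistent estimation is possible [7]. Identification from higher-order moments is a classical idea for regressors with additive errors [8], [9] and for a misclassified binary regressor [10]. To our knowledge, the sample complexity of the problem with unknown positions has not been determined.

In this work we show that the answer depends discontinuously on the correlation among the regressors, and we locate the discontinuity exactly. The upper bound rests on linear estimating equations that hold for every regressor distribution. The exponential lower bound uses two groups of questions, one of which drives the response while the other only reflects it. After replacement, it is exponentially hard to tell which group is which.

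**Notation.** Regressors are row vectors and parameters are column vectors. The symbol $\odot$ is the entrywise product, $\|\cdot\|$ is the Euclidean or operator norm, and $\imath=\sqrt{-1}$. For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. We call $X$ *$K$-sub-Gaussian* if $\|X\|_r\le K\sqrt r$ for all $r\ge2$. For a signed measure on a finite set, $\|\cdot\|_1$ is the sum of its absolute values. Constants $C$ may change from line to line and depend only on the parameters $p$ and $K$ introduced below.

## II. Problem Statement

A connected network has $N$ agents. At times $i=1,\dots,n$, agent $k$ observes $\{d_k(i),\bar u_{k,i}\}$, where

$$
d_k(i)=u_{k,i}w^o+v_k(i),\qquad \bar u_{k,i}=u_{k,i}(I_M-F_{k,i})+\xi_{k,i}F_{k,i}. \tag{1}
$$

The vector $w^o\in\mathbb R^M$ is unknown, and $F_{k,i}$ is an unobserved diagonal matrix of indicators. We take $M,n\ge2$. When discussing one sample, we drop $k,i$, write $x=\bar u$, and use subscripts for entries.

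**Assumption 1.** The samples are independent over $k$ and $i$, and identically distributed over $i$. Within a sample, the vector $u$, the noise $v$, the $M$ indicators and the $M$ entries of $\xi$ are mutually independent. Each indicator equals one with known probability $p\in(0,1)$. The variables $u,v,\xi$ have zero means and finite variances.

All distributions are unknown and may vary between agents. Put

$$
\theta=1-p,\qquad R_{u,k}=\mathbb E\,u_{k,i}^Tu_{k,i},\qquad R=\frac1N\sum_kR_{u,k}.
$$

**Assumption 2.** We have $\|w^o\|\le1$ and $R_{u,k}(j,j)\ge1$ for all $k,j$. For a given $K\ge1$, the variables $v$ and $\xi_j$ are $K$-sub-Gaussian. So is $\sum_j[h_j(u_j)-\mathbb Eh_j(u_j)]$, whenever each $h_j$ is $L_j$-Lipschitz and $\sum_jL_j^2\le1$.

This covers Gaussian regressors with bounded covariance and regressors with independent sub-Gaussian entries, among others. Remark 2 treats ordinary sub-Gaussian vectors.

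**Assumption 3.** $\lambda_{\max}(R)\le\kappa\,\lambda_{\min}(R)$.

Write $R=O+\mathrm{diag}\{\rho\}$, where $O$ has zero diagonal, and let $r_{du}=Rw^o$. At each agent,

$$
\mathbb E\,dx_j=\theta\,\mathbb E\,du_j,\qquad \mathbb E\,x_jx_l=\theta^2\,\mathbb E\,u_ju_l\quad(j\ne l),\qquad \mathbb E\,x_j^2=\theta\,\mathbb E\,u_j^2+p\,\mathbb E\,\xi_j^2. \tag{2}
$$

Second-order moments therefore reveal $r_{du}$ and $O$, but not $\rho$.

Let $\mathrm{MSD}^\star=\inf_{\widehat w}\sup\mathbb E\|\widehat w-w^o\|^2$. The supremum is over all models satisfying Assumptions 1–3. The infimum is over all estimators, including centralized ones with unlimited computation. Define

$$
\kappa_\star=3+2\sqrt2\approx5.83 .
$$

**Theorem 1.** *For every $p\in(0,1)$ there are constants $K_0(p)$, $M_0(p)$ and $c(p)>0$ such that the following hold.*

*(a) If $\kappa<\kappa_\star$, then for every $K$, Algorithm 1 runs in polynomial time and satisfies*

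$$
\mathbb E\|\widehat w-w^o\|^2\le\frac{C}{\kappa_\star-\kappa}\,\frac{M}{\sqrt n}.
$$

*(b) If $\kappa>1$ and $K\ge K_0(p)$, then for some $c(p,\kappa)>0$,*

$$
\mathrm{MSD}^\star\ge c(p,\kappa)\min\Big\{1,\frac{M}{\sqrt{Nn}}\Big\}.
$$

*(c) If $\kappa\ge\kappa_\star$, $K\ge K_0(p)$ and $M\ge M_0(p)$, then*

$$
\mathrm{MSD}^\star\ge\tfrac14\qquad\text{whenever}\qquad Nn\le e^{c(p)M}.
$$

For fixed $N$, $K\ge K_0(p)$ and $1<\kappa<\kappa_\star$, the sample size needed to reach a small MSD $\epsilon^2$ is thus of exact order $(M/\epsilon^2)^2$. For comparison with (c), the estimate $\widehat w=0$ has MSD at most one.

**Remark 1.** In [1], the entries of $\xi$ are uncorrelated and share one variance. Here they are independent, as in the cellwise model, and their distributions may differ. The example proving (c) uses just two replacement distributions. The constant $K_0$ depends on $p$ because rare replacements must be large to conceal a change of variance.

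## III. Distributed Strategy

### A. Estimating Equations

Fix an agent. For $z\in\mathbb R^M$, let $e_j(z)=d-\sum_{l\ne j}u_lz_l$. Let $g$ be a measurable function such that both $g$ and $f(s)=sg(s)$ are bounded. Define

$$
T_j^g(z,w)=\mathrm{Cov}\big(f(u_j),e_j(z)e_j(w)\big)-w_j\,\mathbb E[u_jf(u_j)e_j(z)]+\mathbb E[u_je_j(z)]\;\mathbb E[g(u_j)e_j(w)]. \tag{3}
$$

This function is affine in $z$ and in $w$ separately. We use it with

$$
g_t(s)=\frac{s}{s^2+t}.
$$

**Lemma 1.** *Under Assumption 1, $T_j^g(z,w^o)=0$ for all $g$ and $z$. If $t=R_{u,k}(j,j)>0$, there is $c_j\in[\frac12,1]$ such that, for all $w$,*

$$
T_j^{g_t}(w^o,w)=-c_j\,w_j^o\,\big[R_{u,k}(w-w^o)\big]_j. \tag{4}
$$

*Proof.* Put $y=u(w-w^o)$ and substitute $e_j(w)=w_ju_j+v-y$ into (3). The terms arising from $w_ju_j$ cancel the middle term, because $u_jg(u_j)=f(u_j)$. The terms arising from $v$ vanish, because $\mathbb E[v\mid u]=0$ and $\mathbb E[ve_j(z)\mid u]$ is constant. Hence

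$$
T_j^g(z,w)=-\mathrm{Cov}\big(f(u_j),e_j(z)y\big)-\mathbb E[u_je_j(z)]\,\mathbb E[g(u_j)y].
$$

This is zero at $w=w^o$. At $z=w^o$ we have $e_j(z)=w_j^ou_j+v$, so with $t=\mathbb Eu_j^2$,

$$
T_j^g(w^o,w)=-w_j^o\Big\{\mathbb E[(u_j^2+t)g(u_j)y]-\mathbb Ef(u_j)\,\mathbb E[u_jy]\Big\}.
$$

Taking $g=g_t$ gives (4) with $c_j=1-\mathbb E[u_j^2/(u_j^2+t)]$. Jensen's inequality gives $c_j\ge\frac12$. ∎

Although (3) involves the clean regressor, it can be estimated without bias. Define

$$
\bar e_j(z)=d-\frac1\theta\sum_{l\ne j}x_lz_l,\qquad Q_j(z,w)=\bar e_j(z)\bar e_j(w)-\frac p{\theta^2}\sum_{l\ne j}z_lw_lx_l^2 .
$$

Given $(u,v)$, the entries of $x$ are independent, with means $\theta u_l$ and second moments $\theta u_l^2+p\,\mathbb E\xi_l^2$. Therefore

$$
\mathbb E[\bar e_j(z)\mid u,v]=e_j(z),\qquad \mathbb E[Q_j(z,w)\mid u,v]=e_j(z)e_j(w)+\frac p\theta\sum_{l\ne j}z_lw_l\,\mathbb E\xi_l^2. \tag{5}
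$$

Also, $\mathbb E[h(x_j)\mid u,v]$ equals $\theta h(u_j)$ plus a constant. Let primes mark an independent second sample from the same agent, and set

$$
\tau_j^g(z,w)=\frac{f(x_j)-f(x_j')}{\theta}\,Q_j(z,w)-\frac{w_j}\theta\,x_jf(x_j)\bar e_j(z)+\frac1{\theta^2}\,x_j\bar e_j(z)\,g(x_j')\bar e_j'(w). \tag{6}
$$

Additive constants do not affect covariances, and $e_j$ has zero mean. It follows that $\mathbb E\tau_j^g=T_j^g$.

### B. Origin of the Threshold

Suppose that two single-agent models, with parameters $(w,R)$ and $(w',R')$ and positive-definite covariances, produce the same distribution of $(d,x)$. Put $\delta=w'-w$. By (2), $R'=R+\mathrm{diag}\{\gamma\}$ for some vector $\gamma$, and $R'w'=Rw$. The functions $T_j^g$ are common to both models, so Lemma 1 applies to each. We obtain

$$
R\delta=-\gamma\odot w',\qquad R'\delta=-\gamma\odot w,\qquad w\odot R\delta=0. \tag{7}
$$

Thus $R\delta$ and $R'\delta$ are orthogonal.

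By the Kantorovich inequality, a positive-definite matrix with condition number $\kappa$ turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$. This angle is below $45^\circ$ exactly when $\kappa<\kappa_\star$. In that case, orthogonality forces $\delta=0$. The same geometry underlies Strang's positivity criterion for Jordan products [11].

If the entries of $\xi$ share one variance, as in [1], then $R$ and $R'$ commute and the right angle cannot occur. This is why part (c) uses two replacement distributions.

### C. The Algorithm

We turn this argument into a convex program by the standard device of optimizing over moments of a random candidate solution [12].

The value of $t$ in (4) is unknown, but it lies in $[1,2K^2]$. For functions on this interval, let $\|h\|_H^2=\int_1^{2K^2}(h^2+(h')^2)\,dt$. The interval has length at least one, so

$$
\max_th(t)^2\le\int h^2+2\int|hh'|\le2\|h\|_H^2. \tag{8}
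$$

Agent $k$ averages $\tau_j^{g_t}$ over $\lfloor n/2\rfloor$ disjoint pairs of its samples. Call the result $\widehat T_{k,j}(z,w)$, viewed as a function of $t$, and call its expectation $T_{k,j}(z,w)$. Set

$$
\mathcal S(z,w)=\frac1N\sum_{k,j}\|\widehat T_{k,j}(z,w)\|_H^2 .
$$

Let $\widehat r_{du}$ be the average of $d\,x^T/\theta$ over all samples. Let $\widehat O$ be the off-diagonal part of the average of $x^Tx/\theta^2$. For $W,D\in\mathbb R^M$ and $\beta\in\mathbb R$, define

$$
\psi(b,\delta)=(b-\delta)^T(b-\kappa\delta),\qquad b(z)=\beta(\widehat r_{du}-\widehat Oz)-D\odot z,
$$

$$
J(z)=\psi\big(b(z),W-z\big)+\sqrt n\,\mathcal S(z,W). \tag{9}
$$

The triple $(W,D,\beta)$ is a candidate for $(w^o,\rho/\lambda,1/\lambda)$, where $\lambda=\lambda_{\min}(R)$. We allow the candidate to be random, and write $\widetilde{\mathbb E}$ for expectation over it with the data held fixed.

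> **Algorithm 1.**
>
> 1. Each agent computes its contributions to $\widehat r_{du}$, to $\widehat O$, and to the coefficients of the polynomial $\mathcal S$.
> 2. The agents average these quantities by exchanging partial sums along a spanning tree.
> 3. Each agent minimizes $\max_{\|z\|\le1}\widetilde{\mathbb E}J(z)$, to within $1/\sqrt n$, over distributions of $(W,D,\beta)$ such that $\widetilde{\mathbb E}\|W\|^2\le1$, $\widetilde{\mathbb E}\|D\|^2\le\kappa^2M$ and $\widetilde{\mathbb E}\beta^2\le\kappa^2$.
> 4. The output is $\widehat w=\widetilde{\mathbb E}W$.

Step 3 is a semidefinite program. Indeed, $\widetilde{\mathbb E}J(z)$ and the constraints are linear in the second-moment matrix of $(1,W,D,\beta)$. Every positive-semidefinite matrix with first entry one is realized by a Gaussian candidate. Moreover, $\widetilde{\mathbb E}J(z)$ is quadratic in $z$. By the S-lemma [13], it is at most $s$ on the unit ball if and only if, for some $\mu\ge0$,

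$$
s-\widetilde{\mathbb E}J(z)-\mu(1-\|z\|^2)\ge0\quad\text{for all }z .
$$

This is a linear matrix inequality of order $M+1$.

The $O(M^4)$ coefficients of $\mathcal S$ are one-dimensional integrals of smooth rational functions. Inverse-polynomial accuracy suffices for them, so the algorithm runs in polynomial time.

## IV. Performance Analysis

### A. Sampling Errors

Define $\mathcal S_{\rm err}$ like $\mathcal S$, with $\widehat T_{k,j}-T_{k,j}$ in place of $\widehat T_{k,j}$. Put

$$
\mathcal E_0=\|\widehat r_{du}-r_{du}\|+\|\widehat O-O\|,\qquad \mathcal E_1=\max_{\|z\|\le1}\mathcal S_{\rm err}(z,w^o),\qquad \mathcal E_2=\max_{\|w\|\le1}\mathcal S_{\rm err}(w^o,w).
$$

**Lemma 2.** *Under Assumptions 1 and 2, if $n\ge M^2$, then $\mathbb E[\mathcal E_0^2+\mathcal E_1+\mathcal E_2]\le CM/n$.*

*Proof.* We use Latała's inequality [14, Cor. 2]: for independent, identically distributed, symmetric variables and $r\ge2$,

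$$
\Big\|\sum_{i=1}^{n'}X_i\Big\|_r\le C\sup_{2\le s\le r}\frac rs\Big(\frac{n'}r\Big)^{1/s}\|X_1\|_s .
$$

Symmetrization extends it to centered variables. If $\|X_1\|_s\le Bs^{3/2}$ for all $s\ge2$, and $n'\ge r^2/3$, the right side is at most $CB\sqrt{rn'}$. Here we used $\sqrt s\,y^{1/s}\le C\sqrt y$ for $y\ge s/3$.

Now let $X$ be a random matrix of size at most $M\times(M+1)$ such that

$$
\|c^TXc'\|_r\le Br^{3/2}\quad\text{for all unit vectors }c,c'\text{ and all }r\ge2. \tag{10}
$$

Its operator norm is at most twice the maximum of $|c^TXc'|$ over two $\frac14$-nets, which together give at most $9^{2M+1}$ pairs. Apply this fact and the scalar bound with $r=M$ to the average $\bar X$ of $n'\ge M^2/3$ independent copies. This gives

$$
\mathbb E\|\bar X-\mathbb EX\|^2\le CB^2M/n'. \tag{11}
$$

Conditioning on $F$ shows that $xc$ is $C$-sub-Gaussian for every unit vector $c$. The same holds for $d$. Thus (10) holds for $d\,x^T$ and $x^Tx$. Removing a diagonal at most doubles the operator norm, so $\mathbb E\mathcal E_0^2\le CM/n$.

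Next let $g$ be $g_t$ or $\partial_tg_t$, with $t\ge1$. Both $g$ and $f$ are bounded and Lipschitz, uniformly in $t$. Take $\|z\|,\|w\|\le1$. Let $\bar e$ and $Q$ denote $\bar e_j$ and $Q_j$ with the sums taken over all $l$. Then $\|Q\|_r\le Cr$, and

$$
\bar e_j(z)=\bar e(z)+\frac{z_jx_j}\theta,\qquad Q_j=Q+\frac{x_j}\theta\big[z_j\bar e(w)+w_j\bar e(z)\big]+\frac{1+p}{\theta^2}z_jw_jx_j^2 .
$$

Substituting into (6) gives

$$
\tau_j^g=\frac{f(x_j)-f(x_j')}\theta\,Q+\frac{x_jg(x_j')}{\theta^2}\,\bar e(z)\bar e'(w)+Z_j .
$$

Each term of $Z_j$ is a product of $z_j$ or $w_j$, a bounded factor, and at most three sub-Gaussian factors. Hölder's inequality gives $\|Z_j\|_r\le C(|z_j|+|w_j|)r^{3/2}$.

Fix a unit vector $c$. The sum $\sum_jc_jx_jg(x_j')$ is $C$-sub-Gaussian, by conditioning on $x'$. The sum $\sum_jc_j[f(x_j)-f(x_j')]$ is also $C$-sub-Gaussian. To see this, write

$$
f(x_j)=(1-F_{jj})\big[f(u_j)-\mathbb Ef(u_j)\big]+\big[(1-F_{jj})\mathbb Ef(u_j)+F_{jj}f(\xi_j)\big].
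$$

Assumption 2 controls the weighted sum of the first terms, given $F$. The second terms are bounded and independent over $j$, so Hoeffding's inequality controls their centered weighted sum.

Consequently $\|\sum_jc_j\tau_j^g(z,w)\|_r\le Cr^{3/2}$. Hence (10) holds for the coefficient matrices of the affine maps $z\mapsto\tau^g(z,w^o)$ and $w\mapsto\tau^g(w^o,w)$. Since $\tau^g$ is linear in $g$, we have $\partial_t\tau^{g_t}=\tau^{\partial_tg_t}$. Apply (11), integrate over $t$, and average over $k$. ∎

### B. Mean-Square Deviation

We now prove Theorem 1(a). Since $\|\widehat w-w^o\|\le2$, we may assume $n\ge M^2$. Assumptions 2 and 3 give $\lambda\ge1/\kappa$. The spectrum of $R/\lambda$ lies in $[1,\kappa]$, so

$$
\psi(R\delta/\lambda,\delta)\le0\quad\text{for every }\delta. \tag{12}
$$

*The optimal value is small.* The deterministic candidate $(w^o,\rho/\lambda,1/\lambda)$ is feasible. For this candidate and $\|z\|\le1$, the vector $b(z)$ is within $\kappa\mathcal E_0$ of $R(w^o-z)/\lambda$. Lemma 1 gives $\mathcal S(z,w^o)=\mathcal S_{\rm err}(z,w^o)$. By (12), the distribution returned in Step 3 therefore satisfies

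$$
\widetilde{\mathbb E}J(w^o)\le C(\mathcal E_0+\mathcal E_0^2)+\sqrt n\,\mathcal E_1+1/\sqrt n. \tag{13}
$$

*A small value forces a small error.* For any candidate, put $\delta=W-w^o$, $a=R\delta/\lambda$ and $b=b(w^o)$. Completing the square gives

$$
\psi(a,\delta)+\psi(b,\delta)+2a^Tb=\Big\|a+b-\frac{1+\kappa}2\delta\Big\|^2+\Delta\|\delta\|^2, \tag{14}
$$

where

$$
\Delta=\frac{6\kappa-\kappa^2-1}4=\frac{(\kappa_\star-\kappa)(\kappa-1/\kappa_\star)}4\ge\frac{\kappa_\star-\kappa}5 .
$$

It remains to bound $a^Tb$. Apply (4) and (8) at each agent, then average over the agents using convexity of the squared norm. This gives

$$
\|w^o\odot R\delta\|^2\le\frac8N\sum_{k,j}\|T_{k,j}(w^o,W)\|_H^2\le16\big[\mathcal S(w^o,W)+\mathcal S_{\rm err}(w^o,W)\big]. \tag{15}
$$

Since $r_{du}-Ow^o=\rho\odot w^o$, the vector $b$ is within $|\beta|\mathcal E_0$ of $(\beta\rho-D)\odot w^o$. Hence

$$
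2a^Tb\le\frac{\sqrt n}{16}\|w^o\odot R\delta\|^2+\frac{16\kappa^2}{\sqrt n}\|\beta\rho-D\|^2+2\kappa|\beta|\,\|\delta\|\,\mathcal E_0. \tag{16}
$$

Combining (12) with (14)–(16), we find

$$
\Delta\|\delta\|^2\le J(w^o)+\sqrt n\,\mathcal S_{\rm err}(w^o,W)+\frac{16\kappa^2}{\sqrt n}\|\beta\rho-D\|^2+2\kappa|\beta|\,\|\delta\|\,\mathcal E_0 .
$$

The constraints in Step 3 imply $\widetilde{\mathbb E}\|\beta\rho-D\|^2\le CM$ and $\widetilde{\mathbb E}|\beta|\|\delta\|\le2\kappa$. Also, $\mathcal S_{\rm err}(w^o,\cdot)$ is the squared norm of an affine map whose constant and linear parts each have norm at most $\sqrt{\mathcal E_2}$. Thus $\widetilde{\mathbb E}\mathcal S_{\rm err}(w^o,W)\le4\mathcal E_2$.

By (13) and Jensen's inequality,

$$
\Delta\|\widehat w-w^o\|^2\le C(\mathcal E_0+\mathcal E_0^2)+\sqrt n\,(\mathcal E_1+4\mathcal E_2)+CM/\sqrt n .
$$

Taking expectations and applying Lemma 2 proves (a). ∎

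**Remark 2.** The threshold is unchanged if Assumption 2 is imposed only for linear $h_j$. Nonlinear functions entered only through $\sum_jc_j[f(x_j)-f(x_j')]$, which is always at most $C\sqrt M$ in magnitude. Lemma 2 then holds with $\mathbb E[\mathcal E_1+\mathcal E_2]\le CM^2/n$. Replacing $\sqrt n$ by $\sqrt{n/M}$ in (9) and (16) gives (a) with $M^{3/2}$ in place of $M$. The lower bounds carry over because the class is larger.

### C. Identifiability Beyond the Threshold

The next result shows that part (c) is not caused by a loss of identifiability.

**Proposition 1.** *Consider two single-agent models that satisfy Assumption 1 and have positive-definite covariance matrices. If they produce the same distribution of $(d,x)$, their parameter vectors are equal.*

*Proof.* Use the notation of (7), with primes marking the second model. Let $\mathcal I=\{j:w_j'=0,\ \gamma_j\ne0\}$. By (7), $w_l\gamma_l=0$ for $l\notin\mathcal I$. The two measurement noise variances differ by $w^TR\delta=0$. Call their common value $\sigma_v^2$.

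For $j\in\mathcal I$, the signed measure

$$
\nu_j=\mathrm{law}(u_j')-\mathrm{law}(u_j)=\tfrac p\theta\big[\mathrm{law}(\xi_j)-\mathrm{law}(\xi_j')\big]
$$

is nonzero and has total mass zero. Partition its negative set into countably many Borel sets of diameter at most $h$. Choose one such set $B_j$ for each $j\in\mathcal I$. Let $s$ be the value of $\sum_{j\in\mathcal I}w_ju_j$ at some point of $B=\prod_jB_j$.

Consider the product of the two observable quantities

$$
\prod_{j\in\mathcal I}\frac{1\{x_j\in B_j\}-p\,\mathbb P(\xi_j\in B_j)}\theta
$$

and

$$
\Big(d-\frac1\theta\sum_{l\notin\mathcal I}w_lx_l-s\Big)^2-\sum_{l\notin\mathcal I}w_l^2\Big(\frac p{\theta^2}x_l^2+\frac p\theta\mathbb E\xi_l^2\Big)-\sigma_v^2 .
$$

Its expectation is the same in both models. For $l\notin\mathcal I$, the constant $w_l^2\mathbb E\xi_l^2$ is also the same, because $w_l\gamma_l=0$. Computing as in (5), with $y=\sum_{l\notin\mathcal I}\delta_lu_l'$, gives

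$$
\mathbb E\Big[(y-s)^2\prod_{j\in\mathcal I}\big(1\{u_j'\in B_j\}-\nu_j(B_j)\big)\Big]=\mathbb E\Big[1\{u_{\mathcal I}\in B\}\Big(\sum_{j\in\mathcal I}w_ju_j-s\Big)^2\Big].
$$

The left side is at least $\mathbb Ey^2\prod_j|\nu_j(B_j)|$. Summing over all boxes $B$ yields

$$
\mathbb Ey^2\prod_{j\in\mathcal I}\nu_j^-(\mathbb R)\le Mh^2\|w\|^2 .
$$

Letting $h\to0$ gives $\mathbb Ey^2=0$, so $\delta$ vanishes outside $\mathcal I$. On $\mathcal I$ we have $\delta_j=-w_j$. Then (7) gives $\delta^TR\delta=0$, and hence $\delta=0$. ∎

## V. Design Examples

We prove the lower bounds with surveys whose questions have three possible answers. Let $\pi_a$ put mass $a/2$ on each of $\pm1$ and mass $1-a$ on $0$. Throughout this section,

$$
q=p/5,\qquad A=q^{-1/2},\qquad v\sim\mathcal N(0,1).
$$

In the first two examples, all agents have the same distribution, so the network holds $Nn$ independent copies of one sample.

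### A. Many Weak Coefficients

We prove Theorem 1(b). Put $\varrho=\min\{\kappa,3\}$ and $h=c'\min\{M^{-1/2},(Nn)^{-1/4}\}$, where $c'>0$ is a small constant depending on $p$. Take independent regressor entries, and choose one of two options for each $j$:

| Option | Law of $u_j/A$ | $w_j^o$ | Law of $\xi_j/A$ |
|---|---|---|---|
| 0 | $\pi_q$ | $\varrho h$ | $\pi_{\theta(\varrho-1)/5}$ |
| 1 | $\pi_{\varrho q}$ | $h$ | $\pi_0$ |

Each regressor variance is $1$ or $\varrho$. By Hoeffding's inequality, all $2^M$ models satisfy Assumptions 1–3 once $K_0(p)$ is large enough.

Under both options, $x_j/A$ has law $\pi_{\theta\varrho q}$. Both options also give

$$
\mathbb E\big[w_j^ou_j1\{x_j=\pm A\}\big]=\pm\theta\varrho hAq/2,\qquad \mathbb E\big[w_j^ou_j1\{x_j=0\}\big]=0 .
$$

So, given $x_j$, the variable $w_j^ou_j$ has the same mean under both options. Its magnitude is at most $3hA\le1$.

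Let $\phi$ be the standard normal density. By Taylor's theorem, the two conditional densities of $w_j^ou_j+v$ differ at $y$ by at most $Ch^2\max_{|s|\le1}|\phi''(y-s)|$. Both are at least $\phi(|y|+1)$. Their squared Hellinger distance is therefore at most $Ch^4$.

A sample is a function of $(x_j,w_j^ou_j+v)$ and of independent variables unaffected by option $j$. Thus models differing in one option have squared Hellinger distance at most $CNnh^4$ over all samples. For small $c'$, their total variation distance is at most $\frac12$.

Assouad's lemma [15, Ch. 2] now bounds $\mathrm{MSD}^\star$ below by a numerical constant times $M(\varrho-1)^2h^2$. This proves (b). ∎

### B. Two Groups of Questions

We prove Theorem 1(c). Let $m=\lfloor M/2\rfloor$, $U\sim\pi_q^{\otimes m}$ and $S=\sum_jU_j$. Denote the law of $S$ by $P_S$. We seek a second group $V$, with about three times the variance of $U$, whose relation to $S$ looks the same after replacement.

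Put $\nu=\pi_{3q}-\pi_q$. For $x\in\{-1,0,1\}^m$ and integers $|s|\le m$, define the signed measure

$$
\Gamma(x,s)=\mathbb E\Big[1\{S=s\}\prod_{j=1}^m\big(1\{U_j=x_j\}+\nu(x_j)\big)\Big]. \tag{17}
$$

The measure $\nu$ has zero mass and zero mean. Hence $\Gamma$ has marginals $\pi_{3q}^{\otimes m}$ and $P_S$, and

$$
\sum_{x,s}x_js\,\Gamma(x,s)=\mathbb E\,U_jS=q. \tag{18}
$$

The main step is to show that $\Gamma$ is almost a probability measure.

**Lemma 3.** *There is $c_1=c_1(p)>0$ such that, for all large $m$, the negative part of $\Gamma$ has mass at most $\eta=e^{-c_1m}$.*

*Proof.* Let $\varphi(\zeta)=1-q+q\cosh\zeta$. From (17),

$$
\sum_s\Gamma(x,s)e^{\zeta s}=\prod_j\pi_{3q}(x_j)G_{x_j}(\zeta),\qquad G_{\pm1}=\frac{e^{\pm\zeta}+2\varphi}3,\qquad G_0=\frac{1-q-2q\varphi}{1-3q}. \tag{19}
$$

On the imaginary axis, $\varphi\in(\frac35,1]$, so each $G_a$ has positive real part. The principal logarithms of the $G_a$ are therefore analytic near the segment $\imath[-\pi,\pi]$.

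Put $\mu_\omega(a)=\pi_{3q}(a)|G_a(\imath\omega)|>0$. For $|\omega|\le\pi$, the triangle inequality gives

$$
\sum_a\mu_\omega(a)=q\,|e^{\imath\omega}+2\varphi(\imath\omega)|+1-q-2q\varphi(\imath\omega)\le1, \tag{20}
$$

with equality only at $\omega=0$.

For a probability vector $\chi$ on $\{-1,0,1\}$, let $\Lambda_\chi=\sum_a\chi_a\log G_a$, so that $\Lambda_\chi(0)=0$. The function

$$
(\chi,t,\omega)\longmapsto\frac{\Lambda_\chi(t)-\mathrm{Re}\,\Lambda_\chi(t+\imath\omega)}{\omega^2}
$$

extends continuously to $\omega=0$, with value $\Lambda_\chi''(t)/2$. At $\chi=\pi_{3q}$ and $t=0$ it is positive for all $|\omega|\le\pi$. For $\omega\ne0$, this follows from (20) and Jensen's inequality. For $\omega=0$, it follows from $\Lambda_{\pi_{3q}}''(0)=2q/3$.

By compactness, there are $c_0,t_0>0$ and an open neighborhood $\mathcal U$ of $\pi_{3q}$ such that

$$
\mathrm{Re}\,\Lambda_\chi(t+\imath\omega)\le\Lambda_\chi(t)-c_0\omega^2,\qquad\Lambda_\chi''(t)\ge2c_0, \tag{21}
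$$

for all $\chi\in\mathcal U$, $|t|\le t_0$ and $|\omega|\le\pi$.

Now let $\chi$ be the empirical distribution of the entries of $x$. Fourier inversion in (19) gives, for $|t|\le t_0$,

$$
\frac{\Gamma(x,s)}{\pi_{3q}^{\otimes m}(x)}=\frac{e^{m\Lambda_\chi(t)-st}}{2\pi}\int_{-\pi}^{\pi}e^{m[\Lambda_\chi(t+\imath\omega)-\Lambda_\chi(t)]-\imath s\omega}\,d\omega. \tag{22}
$$

We distinguish three cases.

*Case 1: $\chi\in\mathcal U$ and $\Lambda_\chi'(-t_0)\le s/m\le\Lambda_\chi'(t_0)$.* Choose $t$ with $\Lambda_\chi'(t)=s/m$, and substitute $\omega=y/\sqrt m$. By (21), the integrand has modulus at most $e^{-c_0y^2}$. Uniformly in $\chi$ and $t$, it equals

$$
\exp\{-\Lambda_\chi''(t)y^2/2+O(|y|^3/\sqrt m)\}.
$$

Hence $\sqrt m$ times the integral equals $\sqrt{2\pi/\Lambda_\chi''(t)}+o(1)$, uniformly. Since $\Lambda_\chi''$ is bounded, $\Gamma(x,s)>0$ for all such $(x,s)$ when $m$ is large.

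*Case 2: $\chi\in\mathcal U$ and $s/m$ lies outside that interval.* If $s>m\Lambda_\chi'(t_0)$, use $t=t_0$. By (21), the modulus of (22) is at most $e^{m\Lambda_\chi(t_0)-st_0}$. Strong convexity gives $\Lambda_\chi(t_0)-t_0\Lambda_\chi'(t_0)\le-c_0t_0^2$. The sum over these $s$ is thus at most $e^{-c_0t_0^2m}/(1-e^{-t_0})$. The other tail is handled with $t=-t_0$. After summing over $x$, this case carries exponentially small absolute mass.

*Case 3: $\chi\notin\mathcal U$.* Taking $t=0$ in (22) gives

$$
|\Gamma(x,s)|\le\frac1{2\pi}\int_{-\pi}^\pi\prod_j\mu_\omega(x_j)\,d\omega .
$$

At most $\exp(-m\sum_a\chi_a\log\chi_a)$ vectors $x$ have empirical distribution $\chi$. The sum of the integrand over them is therefore at most

$$
\exp\Big(-m\sum_a\chi_a\log\frac{\chi_a}{\mu_\omega(a)}\Big).
$$

By (20) and the nonnegativity of relative entropy, the sum in the exponent is nonnegative and vanishes only at $(\chi,\omega)=(\pi_{3q},0)$. It is continuous, so it has a positive minimum over $\chi\notin\mathcal U$ and $|\omega|\le\pi$. There are at most $(m+1)^2$ values of $\chi$ and $2m+1$ values of $s$. This case also carries exponentially small absolute mass. ∎

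*Construction of $V$.* Let $\Gamma^+$ be the positive part of $\Gamma$, and define the probability measures

$$
\Gamma_1(x,s)=P_S(s)\frac{\Gamma^+(x,s)}{\sum_{x'}\Gamma^+(x',s)},\qquad \Gamma_2=(1-\sqrt\eta)\,\Gamma_1+\sqrt\eta\;\pi_{3q}^{\otimes m}\otimes P_S .
$$

The denominator is at least $P_S(s)>0$. Passing from $\Gamma$ to $\Gamma^+$ adds mass at most $\eta$, and passing to $\Gamma_1$ removes the same amount. Therefore

$$
\|\Gamma_1-\Gamma\|_1\le2\eta,\qquad\|\Gamma_2-\Gamma\|_1\le4\sqrt\eta. \tag{23}
$$

Let $(V,S)\sim\Gamma_2$, with $V$ conditionally independent of $U$ given $S$. By sign symmetry, $V$ has zero mean.

Let $\alpha\in\mathbb R^m$ have all entries equal to $m^{-1/2}$. We compare two models:

| Model | $u$ | $w^o$ | Laws of $\xi_j/A$ in the two groups |
|---|---|---|---|
| 0 | $A\,(U,V)$ | $\mathrm{col}\{\alpha,0\}$ | $\pi_{2\theta/5}$ and $\pi_0$ |
| 1 | $A\,(V,U)$ | $\mathrm{col}\{0,\alpha\}$ | $\pi_0$ and $\pi_{2\theta/5}$ |

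In both, $d=AS/\sqrt m+v$. If $M$ is odd, append an independent random sign with coefficient zero and replacement value zero.

*Condition number.* Exchangeability gives $\mathbb E[U_l\mid S]=S/m$, so $\mathbb E\,U_lV_j=\mathbb E[SV_j]/m$. By (18) and the first bound in (23), the covariance of $A(U,V)$ differs from

$$
\begin{bmatrix}I_m&(1-\sqrt\eta)\,\alpha\alpha^T\\(1-\sqrt\eta)\,\alpha\alpha^T&3I_m\end{bmatrix} \tag{24}
$$

by at most $2\eta/q$ in each entry. The difference has operator norm at most $4m\eta/q$.

The eigenvalues of (24) are $1$, $3$ and $2\pm\sqrt{1+(1-\sqrt\eta)^2}$. By convexity,

$$
\sqrt{1+(1-\sqrt\eta)^2}\le\sqrt2-(\sqrt2-1)\sqrt\eta .
$$

For large $m$, the margin $(\sqrt2-1)\sqrt\eta$ exceeds $4m\eta/q$. The spectrum of $R$ then lies in $[2-\sqrt2,\,2+\sqrt2]$. The ratio of these endpoints is exactly $\kappa_\star$. All diagonal entries of $R$ are at least one.

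*Tails.* For functions $h_j$ as in Assumption 2, consider

$$
Y=\sum_j\big[h_j(AV_j)-\mathbb E_{\pi_{3q}}h_j(AV_j)\big].
$$

We have $|Y|\le2A\sqrt m$. Hoeffding's inequality under $\pi_{3q}^{\otimes m}$, combined with (23), gives

$$
\mathbb E|Y|^r\le(C\sqrt r)^r+4\sqrt\eta\,(2A\sqrt m)^r .
$$

Since $\eta^{1/(2r)}\sqrt m\le\sqrt{2r/c_1}$, the variable $Y-\mathbb EY$ is sub-Gaussian with a constant depending only on $p$. The remaining regressor entries are independent and bounded, and the replacement values are bounded. Both models therefore satisfy Assumptions 1–3 for a suitable $K_0(p)$.

*Indistinguishability.* The two replacement rules are linked by the identity

$$
\theta\,1\{a=b\}+p\,\pi_{2\theta/5}(b)=\theta\big[1\{a=b\}+\nu(b)\big]+p\,\pi_0(b).
$$

Let $\mathcal C$ be the Markov kernel that replaces each entry by zero independently with probability $p$. By the identity and (17), the observed version of $U$ has joint law $\mathcal C\Gamma$ with $S$. The observed version of $V$ has joint law $\mathcal C\Gamma_2$ with $S$.

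Let $H_S$ and $H_S'$ be the corresponding conditional laws given $S$. Markov kernels contract $\|\cdot\|_1$, so

$$
\mathbb E\|H_S-H_S'\|_1\le\|\Gamma-\Gamma_2\|_1\le4\sqrt\eta .
$$

Given $S$, the response and the two observed groups are independent. The groups have law $H_S\otimes H_S'$ in Model 0 and $H_S'\otimes H_S$ in Model 1. The total variation distance between the models is thus at most $4\sqrt\eta$ for one sample, and at most $4Nn\sqrt\eta$ for all samples.

The two parameter vectors are at distance $\sqrt2$, so the squared errors of any estimate with respect to them sum to at least one. Integrating against the minimum of the two data densities gives

$$
\mathrm{MSD}^\star\ge\tfrac12\big(1-4Nn\,e^{-c_1m/2}\big).
$$

This proves (c) with $c(p)=c_1/12$ and $M_0(p)$ large enough. ∎

### C. Two Cooperating Agents

Let agent 1 follow Model 0. Let agent 2 follow the same model with regressor $A(U,-V)$. Each covariance has condition number at most $\kappa_\star$, and by Proposition 1 each agent's own distribution identifies $w^o=\mathrm{col}\{\alpha,0\}$.

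With $e^{c(p)M}$ samples, however, agent 1 alone cannot reliably distinguish $w^o$ from $\mathrm{col}\{0,\alpha\}$. Changing the sign of the second group shows that agent 2 alone cannot distinguish it from $\mathrm{col}\{0,-\alpha\}$.

The off-diagonal blocks cancel in the network average, whose condition number tends to $3$. By Theorem 1(a) with $\kappa=4$, the two agents together reach MSD $\epsilon^2$ with $CM^2/\epsilon^4$ samples each.

## VI. Conclusions

We have determined when regression with entries missing at unknown positions is feasible in high dimension. The sample size is polynomial exactly when the bound on the condition number of the network covariance is below $3+2\sqrt2$. For bounds strictly between one and this value, hiding the positions squares the sample size, and a semidefinite program attains the optimal order. From the threshold on, exponentially many samples are necessary, although the parameter remains identifiable.

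We have not proved a matching upper bound above the threshold. The optimal dependence on the number of heterogeneous agents also remains open.
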